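# Randomized Algorithms and a Square-Root Threshold for Rounding in Mixed-Integer Optimal Control with Finite-State Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding step of the decomposition approach to mixed-integer optimal control with $M$ modes on an arbitrary grid of $N$ intervals. The nonnegative switching costs and the combinatorial constraints are given by an explicit layered graph. This covers transition costs, vanishing constraints, dwell times and a bound on the total number of switches. Let $\mathrm{OPT}(\theta)$ be the least cost of an admissible control whose integrated deviation is at most $\theta$ mesh sizes. For every fixed $\xi>0$ we give a randomized polynomial-time algorithm that finds an admissible control of cost at most $(1+\varepsilon)\mathrm{OPT}(\theta)$ whose deviation is at most $M^{1/2+\xi}\theta$ mesh sizes. For polynomially bounded integer costs the cost is at most $\mathrm{OPT}(\theta)$. The exponent $1/2$ cannot be lowered unless $\mathcal{NP}=\mathcal{RP}$. More generally, the deviation $(1+\rho)\theta$ is reached in time $[2N(1+\rho^{-2})^M]^{O(\log(2+\rho))}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, time $(1+\rho^{-2})^{\Omega(M)}$ is necessary for every fixed $\rho>0$.

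**Key words.** Mixed-integer optimal control, switching costs, combinatorial integral approximation, sparse grids, hardness of approximation

**AMS subject classifications.** 49M25, 68W20, 68W25, 90C11, 90C60

## 1. Introduction

Many control systems operate in one of finitely many modes, and a change of mode has a price. The resulting mixed-integer optimal control problems have the form

$$
\begin{aligned}
\inf_{y,v}\quad & J(y)+C(v)\\
\text{s.t.}\quad & \dot y(t)=f(y(t),v(t)),\quad y(0)=y_0,\\
& v(t)\in\{v_1,\dots,v_M\},\quad 0\le c(y(t),v(t))\quad\text{for a.a. }t\in[0,T],
\end{aligned}
\tag{MSCP-CC}
$$

where $y(t)\in\mathbb R^{n_y}$ and $C$ is the switching cost.

The decomposition approach [16, 17] first computes a relaxed control $\alpha$ with values in the simplex. It then rounds $\alpha$ to a binary control $\omega$ on a grid of mesh size $\overline\Delta$, subject to

$$
d(\omega,\alpha):=\sup_{t\in[0,T]}\Big\|\int_0^t(\omega(s)-\alpha(s))\,\mathrm ds\Big\|_\infty\le\theta\overline\Delta. \tag{1.1}
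$$

The convergence theory applies with any $\theta$ that is independent of the grid. It also gives asymptotic feasibility for the mixed constraint if $\omega$ uses only modes to which $\alpha$ assigns positive weight [12, 14]. This requirement is the vanishing constraint condition (VC). The freedom left by (1.1) can be spent on reducing $C$.

Without switching costs, fast rounding algorithms are known [12, 13, 14, 16]. Dwell times and bounds on the number of switches have been treated by branch and bound and by tailored rounding schemes [17, 18, 23]. Bestehorn, Hansknecht, Kirches and Manns [3] minimize switching costs subject to (1.1) on equidistant grids by a shortest path computation, whose runtime is exponential in $M$. Bestehorn and Kirches [4] obtain polynomial runtime by bipartite matching when the cost of a choice does not depend on earlier choices. They also prove that for sequence dependent costs no approximation factor is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$.

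General results on constrained paths do not close this gap. Rounding the state of a dynamic program gives the deviation $(1+\rho)\theta$, but needs about $(N/\rho)^M$ states; compare [7, Section 5]. Randomized rounding over dynamic programs [2] handles many nonnegative packing constraints with a multiplicative violation. In (1.1), however, activation times as large as $T$ must be matched from both sides up to an additive error of order $\overline\Delta$.

**Table 1.** *Earlier rounding methods that respect (VC). Polynomial factors are omitted in the last two rows.*

| Method | Grid | Switching costs | Deviation$/\overline\Delta$ | Runtime |
|---|---|---|---|---|
| Sum-up rounding [12, 14] | arbitrary | ignored | $\lfloor M/2\rfloor$ | polynomial |
| Matching [4] | equidistant | sequence independent | $\theta$ | polynomial |
| Shortest path [3] | equidistant | sequence dependent | $\theta$ | $(2\theta+3)^{O(M)}$ |
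| Rounded dynamic program | arbitrary | sequence dependent | $(1+\rho)\theta$ | $(2N+N/\rho)^{O(M)}$ |

### 1.1. Contribution

Enlarging $\theta$ by a grid independent factor preserves the order of convergence. We therefore ask how large this factor must be before optimal sequence dependent switching costs can be reached in polynomial time.

Some restriction on the costs is needed. The cost function in the hardness proof of [4] inspects the whole history of the control, and that problem stays hard for every larger $\theta$. We assume that costs and constraints are given by a layered graph, whose size counts as input (Definition 2.2).

In this model the required factor is $M^{1/2}$, up to an arbitrarily small change of the exponent. We also determine the exponential dependence on $M$ for each fixed factor $1+\rho$, up to $O(\log(2+\rho))$ in the exponent. Table 2 lists the results.

**Table 2.** *The new algorithms (Corollary 5.3) are randomized, work on arbitrary grids and return cost at most $(1+\varepsilon)\mathrm{OPT}(\theta)$. Factors polynomial in the input length and $1/\varepsilon$ are omitted. The hypotheses ETH and Gap-ETH are meant in their randomized forms.*

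| Deviation$/\overline\Delta$ | Runtime | Lower bound (Theorem 6.1) |
|---|---|---|
| $M^{1/2+\xi}\theta$, $0<\xi\le\frac12$ | $(2N)^{O(1/\xi)}$ | $M^{1/2-\xi}\theta$ in polynomial time implies $\mathcal{NP}=\mathcal{RP}$ |
| $(1+\rho)\theta$ | $[2N(1+\rho^{-2})^M]^{O(\log(2+\rho))}$ | $(1+\rho^{-2})^{\Omega(M)}$ under Gap-ETH |
| $\theta$, equidistant grid | $(2\theta+3)^{O(M)}$, known from [3] | $\theta^{\Omega(M)}$ for integers $\theta\ge5$ under ETH |

The lower bounds hold on equidistant grids with (VC) and time independent transition costs. The last row shows that the exponent of the shortest path method has the right order, a claim made in [4, Section 6] on the basis of $\mathcal{NP}$-hardness. Our algorithm can also bound the state error directly, and then the state dimension $n_y$ replaces $M$ in the exponent (Corollary 5.4).

The main idea is to start the accumulated deviation at a random point. The occupation measure of any control satisfying (1.1) then consists of small translates of one smooth density. All these translates lie very close to one linear space of small dimension. A linear program over this space yields a randomized policy that follows the true dynamics, so no error accumulates in the deviation.

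Several ingredients come from other work.

- Restricting occupation measures to a subspace, estimating their $\ell_1$ residual by sampling and taking a policy from their positive part is the method of Abbasi-Yadkori, Bartlett and Malek [1]. Their guarantee assumes fast mixing and is relative to the chosen subspace. We construct a subspace that represents every feasible control.
- Nearly translation invariant densities on a cube appear in recent work on discrepancy [8, 11, 20]. Our squared tent density is the one in [11].
- The subspace is a weighted sparse grid in the sense of [21, 22].
- Amplifying a gap by a Hadamard matrix follows Charikar, Newman and Nikolov [5]. We apply it across copies of a small instance, which keeps all prefix sums bounded in the satisfiable case.

### 1.2. Structure of the remainder

Section 2 defines the rounding problem. Section 3 reduces the search for a path with small prefix sums to the minimization of a convex residual, and Section 4 carries out this minimization. Section 5 adds switching costs and proves the main theorem. Section 6 contains the lower bounds.

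### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For $g:\mathbb Z^n\to\mathbb R$ let $\|g\|_1=\sum_x|g(x)|$. All inputs, including parameters, are rational, and $L$ denotes their encoding length. Unless stated otherwise, the constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute.

## 2. Approximating (MSCP-CC)

### 2.1. Relaxation

Partial outer convexification replaces the dynamics and the mixed constraint by

$$
\dot y=\sum_{i=1}^M\alpha_i f(y,v_i),\quad y(0)=y_0,\qquad 0\le\alpha_i\,c(y,v_i)\quad(i\in[M]). \tag{2.1}
$$

We take a piecewise constant $\alpha$ as given and assume $M\ge2$.

**Definition 2.1 (Controls on a grid).** Let $0=t_0<\dots<t_N=T$, $\Delta_k=t_k-t_{k-1}$ and $\overline\Delta=\max_k\Delta_k$. A *relaxed control* is a matrix $\alpha\in[0,1]^{N\times M}$ whose rows $\alpha_k$ sum to one. A *binary control* is a relaxed control with entries in $\{0,1\}$.

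For such controls the supremum in (1.1) is attained at a grid point, so

$$
d(\omega,\alpha)=\max_{k\in[N]}\Big\|\sum_{j\le k}\Delta_j(\omega_j-\alpha_j)\Big\|_\infty. \tag{2.2}
$$

The vanishing constraint condition reads

$$
\omega_{k,i}=1\ \Rightarrow\ \alpha_{k,i}>0. \tag{VC}
$$

### 2.2. Rounding with finite-state switching costs

A *layered graph* $G=(V,E)$ has vertex layers $V_0=\{s\},V_1,\dots,V_N$, and each arc leads from some $V_{k-1}$ to $V_k$. Parallel arcs are allowed. A *path* always starts in $s$ and ends in $V_N$.

**Definition 2.2 (Switching graph).** A *switching graph* is a layered graph in which every arc $e$ carries a mode $i(e)\in[M]$ and a cost $h_e\ge0$. The path $(e_1,\dots,e_N)$ *spells* the binary control that uses mode $i(e_k)$ on interval $k$. A binary control $\omega$ is *admissible* if some path spells it, and $C(\omega)$ is the least cost of such a path.

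**Example 2.3.** Suppose that passing from mode $i$ to mode $j$ at $t_k$ costs $h_k(i,j)\ge0$. No symmetry or triangle inequality is required. Recording the current mode in the vertex gives a switching graph with at most $NM^2$ arcs. Forbidden transitions and (VC) are imposed by deleting arcs.

Minimum and maximum dwell times require the length of the current run to be recorded as well. A bound on the total number of switches requires a counter. Each of these additions multiplies the size by at most $N$. Separate counters for all $M$ modes would in general give a graph of exponential size.

**Definition 2.4 (Rounding problem).** Given a grid, $\alpha$, a switching graph and $\theta>0$, let

$$
\mathrm{OPT}(\theta)=\min\{C(\omega):\ \omega\text{ admissible},\ d(\omega,\alpha)\le\theta\overline\Delta\}.
$$

For $\rho\ge0$ and $\beta\ge1$, a *$(\rho,\beta)$-rounding algorithm* is a randomized algorithm with the following property. Whenever $\mathrm{OPT}(\theta)<\infty$, it returns with probability at least $1/2$ an admissible $\omega$ with

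$$
d(\omega,\alpha)\le(1+\rho)\theta\overline\Delta\qquad\text{and}\qquad C(\omega)\le\beta\,\mathrm{OPT}(\theta).
$$

## 3. Rounding via smoothing

We first ignore the costs and allow arbitrary increments.

**Definition 3.1 (Tube problem).** Let $G$ be a layered graph with an *increment* $a_e\in\mathbb Q^n$ on every arc. The *width* of a path $(e_1,\dots,e_N)$ is $\max_k\|x_k\|_\infty$, where $x_k=a_{e_1}+\dots+a_{e_k}$. Given $\Theta,\rho>0$ such that a path of width at most $\Theta$ exists, the *tube problem* asks for a path of width at most $(1+\rho)\Theta$.

After multiplying the increments and $\Theta$ by a common integer, we may assume that $a_e\in\mathbb Z^n$ and that

$$
\Theta,\qquad R:=\rho\Theta/2,\qquad S:=R+\Theta
$$

are positive integers. Their encoding length is polynomial in $L$. Let $Q=\{x\in\mathbb Z^n:\|x\|_\infty<S\}$.

For a positive integer $r$, define a probability distribution on $\mathbb Z$ by

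$$
p_r(x)=\frac{((r-|x|)^+)^2}{Z_r},\qquad Z_r=\frac{2r^3+r}{3}.
$$

The random starting point will have the distribution $\pi=p_R^{\otimes n}$.

**Definition 3.2 (Flow and residual).** A *flow* is a family $\varphi=(\varphi_e)_{e\in E}$ of real functions on $\mathbb Z^n$ that vanish outside $Q$. Put

$$
\mathrm{in}_s=\pi,\qquad \mathrm{in}_v(x)=\sum_{e\text{ enters }v}\varphi_e(x)\quad(v\ne s),\qquad \mathrm{out}_v(x)=\sum_{e\text{ leaves }v}\varphi_e(x+a_e).
$$

The *residual* of $\varphi$ is $\Phi(\varphi)=\sum_{x\in\mathbb Z^n}\operatorname{res}(\varphi,x)$, where

$$
\operatorname{res}(\varphi,x)=\sum_{v\notin V_N}|\mathrm{in}_v(x)-\mathrm{out}_v(x)|+2\sum_{e\in E}\varphi_e(x)^-.
$$

One should think of $\varphi_e(x)$ as the probability of traversing $e$ and arriving at position $x$. The next statement shows that a small residual is enough to produce a path.

**Proposition 3.3.** *Let $\varphi$ be a flow, and let $I_v,O_v$ be the functions $\mathrm{in}_v,\mathrm{out}_v$ of the flow $(\varphi_e^+)_e$. Start a walk at $(s,z)$ with $z\sim\pi$. From $(v,x)$ with $v\notin V_N$, choose the arc $e$ leaving $v$ with probability*

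$$
\frac{\varphi_e(x+a_e)^+}{\max\{I_v(x),O_v(x)\}}
$$

*and move to the head of $e$ and the position $x+a_e$. Abort with the remaining probability. Then the walk aborts with probability at most $\Phi(\varphi)$. If it does not abort, it traces a path of width at most $(1+\rho)\Theta$.*

*Proof.* We show by induction over the layers that $(v,x)$ is visited with probability at most $I_v(x)$. In particular, the denominator is positive at every visited pair. The claim holds for $s$. If it holds for the tail of $e$, then the walk traverses $e$ and arrives at $x$ with probability at most $\varphi_e(x)^+$. Summing over the arcs that enter a vertex completes the induction.

If $I_v(x)\le O_v(x)$, the walk does not abort at $(v,x)$. Otherwise it visits $(v,x)$ and aborts there with probability at most $I_v(x)-O_v(x)$. The total probability of aborting is thus at most $\sum_{v\notin V_N}\|I_v-O_v\|_1$. Each $\varphi_e$ occurs at no more than two vertices, so this sum is at most

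$$
\sum_{v\notin V_N}\|\mathrm{in}_v-\mathrm{out}_v\|_1+2\sum_e\|\varphi_e^-\|_1=\Phi(\varphi).
$$

Finally, every position $z+x_k$ of a completed walk lies in $Q$, and $\|z\|_\infty<R$. Hence $\|x_k\|_\infty<S+R=(1+\rho)\Theta$. ∎

Conversely, a narrow path yields a flow with small residual.

**Lemma 3.4.** *Let $(e_1,\dots,e_N)$ be a path with prefix sums $x_k$. Let $\varphi$ be a flow with $\|\varphi_{e_k}-\pi(\cdot-x_k)\|_1\le\delta$ for all $k$, and with $\varphi_e=0$ on all other arcs. Then $\Phi(\varphi)\le4N\delta$.*

*Proof.* Put $x_0=0$. At the tail $v$ of $e_k$, both $\mathrm{in}_v$ and $\mathrm{out}_v$ are within $\delta$ of $\pi(\cdot-x_{k-1})$. These $N$ vertices contribute at most $2N\delta$, and the other vertices contribute nothing. Since $\pi\ge0$, we also have $\|\varphi_{e_k}^-\|_1\le\delta$. ∎

## 4. Calculating flows with small residual

We now approximate all translates $\pi(\cdot-u)$ with $\|u\|_\infty\le\Theta$ from one small dictionary. We begin in one dimension.

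Let $q=p_S$. For functions vanishing outside $(-S,S)$ define

$$
\langle g,g'\rangle_q=\sum_{|x|<S}\frac{g(x)g'(x)}{q(x)},
$$

with norm $\|\cdot\|_q$. Note that $\langle g,q\rangle_q=\sum_xg(x)$ and $\|q\|_q=1$.

Choose $K\ge1$ with $\Theta<2^K\le2\Theta$. For $j\in[K]$ let $Y_j$ be the set of multiples of $2^{K-j}$ in $[-\Theta,\Theta]$, so that $|Y_j|\le2^{j+1}$. For an integer $u\in[-\Theta,\Theta]$, let $u^{(j)}\in Y_j$ be obtained by rounding $u$ towards zero. Set

$$
b_{u,0}=r_{u,0}=q,\qquad b_{u,j}=p_R(\cdot-u^{(j)}),\qquad r_{u,j}=b_{u,j}-b_{u,j-1}\quad(j\in[K]).
$$

Since $u^{(K)}=u$, we have

$$
p_R(\cdot-u)=\sum_{j=0}^Kr_{u,j}. \tag{4.1}
$$

**Lemma 4.1.** *For $j\in[K]$ we have $\langle r_{u,j},q\rangle_q=0$ and $\|r_{u,j}\|_q\le\chi2^{-j}$, where*

$$
\chi=\frac{17\,\Theta S^2}{R^3}=\frac{34}{\rho}\Big(1+\frac2\rho\Big)^2.
$$

*Proof.* The first claim holds because $r_{u,j}$ is a difference of two probability distributions on $(-S,S)$.

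Let $\Psi(x)=(S-|x|)^+$. Suppose that $0\le g,g'\le\Psi$ and $|g-g'|\le\tau$. Then $|g^2-g'^2|\le2\tau\Psi$. Using $Z_S\le S^3$ and $Z_R\ge2R^3/3$, we obtain

$$
\Big\|\frac{g^2-g'^2}{Z_R}\Big\|_q^2\le2S\cdot\frac{4\tau^2Z_S}{Z_R^2}\le\frac{18\,\tau^2S^4}{R^6}. \tag{4.2}
$$

For $|u|,|u'|\le\Theta$, the tents $\psi_u(x)=(R-|x-u|)^+$ satisfy $0\le\Psi-\psi_u\le2\Theta$ and $|\psi_u-\psi_{u'}|\le|u-u'|$.

For $j\ge2$, apply (4.2) to the tents at $u^{(j)}$ and $u^{(j-1)}$, with $\tau=2^{K-j}\le2\Theta2^{-j}$.

For $j=1$, observe that $q$ is the orthogonal projection of $b_{u,1}$ onto the line spanned by $q$. This line contains $\Psi^2/Z_R$. Therefore $\|r_{u,1}\|_q\le\|b_{u,1}-\Psi^2/Z_R\|_q$, and (4.2) applies with $\tau=2\Theta$.

In both cases $\tau\le4\Theta2^{-j}$, and $4\sqrt{18}<17$. ∎

For a parameter $\gamma\in(0,1]$ put

$$
\Gamma=(1+\rho^{\gamma-2})^n.
$$

The next lemma is the source of the square root in our results. Errors that belong to different sets of coordinates are orthogonal, so their squares add.

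**Lemma 4.2.** *Let $\delta\in(0,1/2]$. There are an integer $D\le(\Gamma/\delta)^{O(1/\gamma)}$ and a list $\mathcal B$ of at most $D$ probability distributions on $Q$ with the following properties.*

*a) Each member of $\mathcal B$ is a product whose factors are $q$ or translates of $p_R$. The list can be generated in time $\operatorname{poly}(D,L)$.*

*b) For every $u\in\mathbb Z^n$ with $\|u\|_\infty\le\Theta$ there are coefficients $w_b\in[-D,D]$ with*

$$
\Big\|\pi(\cdot-u)-\sum_{b\in\mathcal B}w_bb\Big\|_1\le\delta.
$$

*Proof.* Let $\lambda=\max\{1,\rho\}$ and $\kappa=10^6$. Choose a power of two $H$ with $H_0\le H\le4H_0$, where $H_0=(\Gamma^\kappa/\delta^2)^{1/\gamma}$, and set $D=H^4$. For $\ell\in\{0,\dots,K\}^n$ define

$$
\operatorname{wt}(\ell)=\prod_{i:\,\ell_i>0}\lambda2^{\ell_i},\qquad \mathcal I=\{\ell:\operatorname{wt}(\ell)\le H\}.
$$

The set $\mathcal I$ is closed under decreasing coordinates. For each $\ell\in\mathcal I$, put into $\mathcal B$ all products whose $i$th factor is $q$ if $\ell_i=0$, and is a translate of $p_R$ by an element of $Y_{\ell_i}$ otherwise.

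*Size.* On $\mathcal I$ we have $1\le(H/\operatorname{wt}(\ell))^3$. Hence

$$
|\mathcal B|\le\sum_{\ell\in\mathcal I}\prod_{i:\,\ell_i>0}2^{\ell_i+1}
\le H^3\Big(1+2\lambda^{-3}\sum_{j\ge1}4^{-j}\Big)^n\le H^3\Gamma\le D, \tag{4.3}
$$

where we used $\lambda^{-3}\le\rho^{\gamma-2}$ and $\Gamma\le H$. A depth-first search over the coordinates lists $\mathcal I$ without dead ends, since every partial index of weight at most $H$ can be completed by zeros. This proves a).

*Coefficients.* By (4.1), $\pi(\cdot-u)=\sum_\ell\bigotimes_ir_{u_i,\ell_i}$. We keep the terms with $\ell\in\mathcal I$. Such a term expands into $2^{|\operatorname{supp}\ell|}$ signed products $\bigotimes_ib_{u_i,\ell'_i}$ with $\ell'\le\ell$, and all of these belong to $\mathcal B$. By (4.3), the absolute values of the resulting coefficients sum to at most $D$.

*Error.* Equip the functions on $Q$ with the tensor product of the inner products $\langle\cdot,\cdot\rangle_q$. Since $q^{\otimes n}$ is a probability distribution, the Cauchy–Schwarz inequality gives $\|g\|_1\le\|g\|_q$.

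For $U\subseteq[n]$ let $g_U$ be the sum of the discarded terms with $\operatorname{supp}\ell=U$. If $U\ne U'$, then $g_U$ and $g_{U'}$ are orthogonal, because a coordinate lying in exactly one of the two sets contributes a factor $\langle r_{u_i,j},q\rangle_q=0$. Every discarded index satisfies $1\le(\operatorname{wt}(\ell)/H)^{\gamma/2}$. Lemma 4.1 and $\sum_{j\ge1}2^{-j/2}<3$ therefore give

$$
\|g_U\|_q\le H^{-\gamma/2}\Big(\sum_{j\ge1}\chi2^{-j}(\lambda2^j)^{\gamma/2}\Big)^{|U|}\le H^{-\gamma/2}\big(3\chi\lambda^{\gamma/2}\big)^{|U|}.
$$

It follows that

$$
\Big\|\sum_Ug_U\Big\|_1^2\le\sum_U\|g_U\|_q^2\le H^{-\gamma}(1+9\chi^2\lambda^\gamma)^n. \tag{4.4}
$$

Write $\zeta=\rho^{\gamma-2}$. If $\rho\ge1$, then $\chi\le306/\rho$, and so $9\chi^2\lambda^\gamma\le\kappa\zeta$. If $\rho<1$, then $\chi\le306/\rho^3$ and $1/\rho\le\zeta$, and so $9\chi^2\lambda^\gamma\le\kappa\zeta^6$. In both cases the binomial theorem gives $1+9\chi^2\lambda^\gamma\le(1+\zeta)^\kappa$. The right-hand side of (4.4) is thus at most $H^{-\gamma}\Gamma^\kappa\le\delta^2$. ∎

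Let $\mu=|E||\mathcal B|$. Every $w\in[-D,D]^\mu$ defines a flow $\varphi^w_e=\sum_{b}w_{e,b}\,b$. Its residual is a sum over exponentially many points, which we estimate by sampling.

**Lemma 4.3.** *In time $\operatorname{poly}(D,L)$ one can compute a random $\hat w\in[-D,D]^\mu$ such that, with probability at least $7/8$,*

$$
\Phi(\varphi^{\hat w})\le\min_{w\in[-D,D]^\mu}\Phi(\varphi^w)+\frac18.
$$

Here we allow random choices with exact rational probabilities. They are replaced by fair bits in Theorem 4.4.

*Proof.* Consider the probability distribution

$$
\nu(x)=\frac12\pi(x)+\frac1{4\mu}\sum_{e\in E}\sum_{b\in\mathcal B}\big(b(x)+b(x+a_e)\big).
$$

It is an explicit mixture of product distributions. Each factor has a piecewise cubic distribution function, which can be inverted by binary search. Thus $\nu$ can be evaluated and sampled in time $\operatorname{poly}(D,L)$.

We have $\operatorname{res}(\varphi^0,x)=\pi(x)\le2\nu(x)$ and

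$$
|\operatorname{res}(\varphi^w,x)-\operatorname{res}(\varphi^{w'},x)|\le\|w-w'\|_\infty\sum_{e,b}\big(3b(x)+b(x+a_e)\big)\le12\mu\,\nu(x)\|w-w'\|_\infty.
$$

Hence $\operatorname{res}(\varphi^w,x)$ vanishes where $\nu$ does. Elsewhere, the ratio $\operatorname{res}(\varphi^w,x)/\nu(x)$ lies in $[0,14\mu D]$ and is $12\mu$-Lipschitz in $w$. Its mean under $\nu$ is $\Phi(\varphi^w)$.

Let $\hat\Phi(w)$ be the average of this ratio over independent samples from $\nu$. Take a grid of spacing $1/(768\mu)$ in $[-D,D]^\mu$, which has $(1536\mu D+1)^\mu$ points. By Hoeffding's inequality and a union bound, $O(\mu^3D^2\log(2\mu D))$ samples ensure, with probability at least $7/8$, that $|\hat\Phi(w)-\Phi(\varphi^w)|\le1/32$ at all grid points. By the Lipschitz bound, the difference is then at most $1/32+2/64=1/16$ on the whole cube.

The function $\hat\Phi$ is a nonnegative combination of absolute values and negative parts of affine functions. Minimizing it over the cube is a rational linear program of size $\operatorname{poly}(D,L)$. A minimizer $\hat w$ has the required property. ∎

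**Theorem 4.4.** *For $\rho>0$ and $\gamma\in(0,1]$ there is a randomized algorithm with runtime*

$$
\big[2N(1+\rho^{\gamma-2})^n\big]^{O(1/\gamma)}\operatorname{poly}(L)
$$

*that either reports failure or returns a path of width at most $(1+\rho)\Theta$. If a path of width at most $\Theta$ exists, it succeeds with probability at least $1/2$.*

*Proof.* Generate $\mathcal B$ for $\delta=1/(32N)$, compute $\hat w$ by Lemma 4.3, and run the walk of Proposition 3.3 for $\varphi^{\hat w}$. The runtime and the width bound follow from these statements and Lemma 4.2.

Suppose that a path of width at most $\Theta$ exists. Lemmas 4.2 b) and 3.4 give a $w\in[-D,D]^\mu$ with $\Phi(\varphi^w)\le1/8$. So $\Phi(\varphi^{\hat w})\le1/4$ with probability at least $7/8$, and the algorithm succeeds with probability at least $\frac78\cdot\frac34=\frac{21}{32}$. Simulating each random choice with polynomially many fair bits changes this probability by at most $1/8$. ∎

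## 5. Solving rounding problems with sequence dependent switching costs

Costs are incorporated by the usual scaling argument; compare [9].

**Proposition 5.1.** *Let the arcs of a tube problem have costs $h_e\ge0$, and let $P^*$ be a cheapest path of width at most $\Theta$. For $\varepsilon\in(0,1]$ one can find, with probability at least $1/2$, a path of width at most $(1+\rho)\Theta$ and cost at most $(1+\varepsilon)h(P^*)$. The runtime is that of Theorem 4.4 with $\operatorname{poly}(L,1/\varepsilon)$ in place of $\operatorname{poly}(L)$.*

*Proof.* For each arc cost $\bar h$, consider the subgraph of arcs with $h_e\le\bar h$. If $\bar h=0$, apply Theorem 4.4 to this subgraph. Otherwise put $\hat h_e=\lfloor Nh_e/(\varepsilon\bar h)\rfloor$. For each integer budget between $0$ and $N^2/\varepsilon$, form the layered graph that also records the accumulated $\hat h$-cost and forbids exceeding the budget, and apply Theorem 4.4 to it. Return the cheapest path found in any run.

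Every path found satisfies the width bound. Consider the run in which $\bar h$ is the largest arc cost on $P^*$ and, if $\bar h>0$, the budget is $\hat h(P^*)$. It returns a path $P$ with probability at least $1/2$. If $\bar h=0$, then $h(P)=0$. Otherwise

$$
h(P)\le\frac{\varepsilon\bar h}{N}\big(\hat h(P^*)+N\big)\le h(P^*)+\varepsilon\bar h\le(1+\varepsilon)h(P^*).\qquad∎
$$

**Theorem 5.2.** *Let $\rho>0$ and $\gamma,\varepsilon\in(0,1]$. For arbitrary grids and explicitly given switching graphs there is a $(\rho,1+\varepsilon)$-rounding algorithm with runtime*

$$
\big[2N(1+\rho^{\gamma-2})^M\big]^{O(1/\gamma)}\operatorname{poly}(L,1/\varepsilon).
$$

*If the arc costs are integers bounded by $h_{\max}$, there is a $(\rho,1)$-rounding algorithm with the same runtime, with $h_{\max}$ in place of $1/\varepsilon$.*

*Proof.* Give an arc $e$ from $V_{k-1}$ to $V_k$ the increment $a_e=\Delta_k(\mathbf e_{i(e)}-\alpha_k)\in\mathbb Q^M$, where $\mathbf e_i$ is the $i$th unit vector. By (2.2), the width of a path equals the deviation of the control it spells. Apply Proposition 5.1 with $n=M$ and $\Theta=\theta\overline\Delta$. For integer costs take $\varepsilon=1/(Nh_{\max}+1)$, so that $\varepsilon\,\mathrm{OPT}(\theta)<1$. ∎

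Every returned control satisfies the deviation bound. Taking the cheapest output of $k$ independent runs therefore lowers the failure probability to $2^{-k}$.

**Corollary 5.3.** *In the setting of Theorem 5.2, and with the same guarantees on cost and success probability, the following holds.*

*a) For $\xi\in(0,1/2]$, the deviation $M^{1/2+\xi}\theta\overline\Delta$ is reached in time $(2N)^{O(1/\xi)}\operatorname{poly}(L,1/\varepsilon)$.*

*b) For $\rho>0$, the deviation $(1+\rho)\theta\overline\Delta$ is reached in time*

$$
\big[2N(1+\rho^{-2})^M\big]^{O(\log(2+\rho))}\operatorname{poly}(L,1/\varepsilon).
$$

*For $\rho\le1$ this is $(2/\rho)^{O(M)}\operatorname{poly}(L,1/\varepsilon)$.*

*Proof.* For a), take $\gamma=2\xi$ and a rational $\rho$ with $\frac14M^{1/2+\xi}\le\rho\le M^{1/2+\xi}-1$. Since $(\frac12+\xi)(2-2\xi)\ge1$, we have $\rho^{\gamma-2}\le16/M$. Thus $(1+\rho^{\gamma-2})^M\le e^{16}$.

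For b), take $\gamma=1/\lceil\log_2(2+\rho)\rceil$. Then $\rho^\gamma\le2$, so $1+\rho^{\gamma-2}\le(1+\rho^{-2})^2$. ∎

The deviation (1.1) serves as a proxy for the state error. Since Proposition 5.1 allows arbitrary increments, we can also compete with every admissible control whose state is close to the relaxed state, however large its deviation is.

Let $y_\alpha$ and $y_\omega$ solve the initial value problem in (2.1) for $\alpha$ and $\omega$. Assume that every $f(\cdot,v_i)$ is $\Lambda$-Lipschitz in the maximum norm, and that $\|f(y_\alpha(t),v_i)\|_\infty\le F$ for all $t$ and $i$. Assume also that the vectors

$$
\int_{t_{k-1}}^{t_k}\big(f(y_\alpha(t),v_i)-\dot y_\alpha(t)\big)\,\mathrm dt \tag{5.1}
$$

are part of the input, up to an error of $F\overline\Delta/N$ in the maximum norm.

**Corollary 5.4.** *Under these assumptions, let $\eta>0$ and let $\omega^*$ be a cheapest admissible control with $\|y_{\omega^*}-y_\alpha\|_\infty\le\eta$. With probability at least $1/2$ one can find an admissible $\omega$ with $C(\omega)\le(1+\varepsilon)C(\omega^*)$ and*

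$$
\|y_\omega-y_\alpha\|_\infty\le(1+\rho)\,e^{\Lambda T}\big((1+\Lambda T)\eta+3F\overline\Delta\big).
$$

*The runtime is that of Theorem 5.2 with $n_y$ in place of $M$. It is polynomial for $\rho\ge n_y^{1/2+\xi}$ and fixed $\xi>0$.*

*Proof.* Let $X_\omega(t)=\int_0^t\sum_i(\omega_i-\alpha_i)f(y_\alpha,v_i)\,\mathrm ds$. Then

$$
y_\omega(t)-y_\alpha(t)=X_\omega(t)+\int_0^t\sum_i\omega_i\big(f(y_\omega,v_i)-f(y_\alpha,v_i)\big)\,\mathrm ds.
$$

The triangle inequality and Grönwall's lemma give

$$
\|X_\omega\|_\infty\le(1+\Lambda T)\|y_\omega-y_\alpha\|_\infty,\qquad\|y_\omega-y_\alpha\|_\infty\le e^{\Lambda T}\|X_\omega\|_\infty.
$$

Use the given approximations of (5.1) as increments. The $k$th prefix sum of a path spelling $\omega$ is within $F\overline\Delta$ of $X_\omega(t_k)$. So the paths spelling $\omega^*$ have width at most $\Theta=(1+\Lambda T)\eta+F\overline\Delta$.

Let $\omega$ be spelled by the output of Proposition 5.1. The function $X_\omega$ is $2F$-Lipschitz, and every time is within $\overline\Delta/2$ of a grid point. Hence $\|X_\omega\|_\infty\le(1+\rho)\Theta+2F\overline\Delta$, which proves the bound. The last claim follows as in Corollary 5.3 a). ∎

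**Remark 5.5.** Suppose that the grid is equidistant, (VC) is the only constraint and $\theta\ge1$. Then $\mathrm{OPT}(\theta)<\infty$ by [4, Lemma 4.3], and the matching algorithm of [4] can serve as a fallback in case of failure. The constant $M^{1/2+\xi}\theta$ does not depend on the grid, so the convergence results of [12, 14] apply to Corollary 5.3 a). For fixed $\theta$, $\xi<1/2$ and large $M$, this constant is smaller than the bound $\lfloor M/2\rfloor$ for sum-up rounding with (VC), which ignores switching costs.

## 6. Lower bounds for sequence dependent switching costs

In this section all intervals have length one, and a control is admissible if and only if it satisfies (VC). A control with modes $i_1,\dots,i_N$ costs $\sum_{k\ge2}h(i_{k-1},i_k)$. We consider two classes of costs.

- **(TV)** $h(i,j)=|\operatorname{lev}(i)-\operatorname{lev}(j)|$ for given levels $\operatorname{lev}(i)\in\{-1,0,1\}$. The cost is the total variation of a three-valued component of the control.
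- **(01)** $h(i,j)\in\{0,1\}$ and $h(i,i)=0$.

For a 3-CNF formula with $m$ clauses, let $\mathrm{uns}$ be the least number of clauses violated by an assignment. The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [6, 15] asserts that there are $c_0>0$ and $\eta_0\in(0,1/2]$ such that no bounded-error algorithm distinguishes $\mathrm{uns}=0$ from $\mathrm{uns}\ge\eta_0m$ in time $O(2^{c_0m})$. The randomized *Exponential Time Hypothesis* (ETH) [10] is the weaker assertion with $\mathrm{uns}\ge1$ in place of $\mathrm{uns}\ge\eta_0m$.

**Theorem 6.1.** *Consider the class (TV) with $\beta=1$, or the class (01) with any $\beta\ge1$.*

*a) Let $\xi\in(0,1/2]$. Unless $\mathcal{NP}=\mathcal{RP}$, there is no polynomial-time $(M^{1/2-\xi},\beta)$-rounding algorithm, even for $\theta=1$.*

*b) Under randomized Gap-ETH there is $c_1>0$ such that for no fixed $\rho>0$ is there a $(\rho,\beta)$-rounding algorithm with runtime $(1+\rho^{-2})^{c_1M}\operatorname{poly}(L)$.*

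*c) Under randomized ETH there is $c_1>0$ such that for no fixed integer $\theta\ge5$ is there a $(0,\beta)$-rounding algorithm with runtime $\theta^{c_1M}\operatorname{poly}(L)$.*

*The polynomials in b) and c) may depend on $\rho$ and $\theta$, respectively.*

The proof has three parts. We embed a signing problem for matrices into the rounding problem, encode 3-SAT as a signing problem, and then adapt the gap of this problem to $\rho$.

Let $A$ be a nonnegative integer matrix with $m_A$ rows and columns $A_1,\dots,A_{n_A}$, and let $\theta$ be a positive integer. Call $A$ *balanced* if some $\sigma\in\{\pm1\}^{n_A}$ satisfies $A\sigma=0$ and $\|\sum_{j\le k}\sigma_jA_j\|_\infty\le2\theta$ for all $k$. Call it *$\rho$-unbalanced* if $\|A\sigma\|_\infty>2\rho\theta$ for all $\sigma\in\{\pm1\}^{n_A}$.

**Lemma 6.2.** *In either setting of Theorem 6.1, one call of a $(\rho,\beta)$-rounding algorithm yields a test that accepts a balanced $A$ with probability at least $1/2$ and never accepts a $\rho$-unbalanced $A$. The instance has*

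$$
M=3m_A+3,\qquad N\le n_A+\sum_{r,j}A_{rj}+6\theta m_A+4.
$$

*Proof.* Delete all zero columns of $A$. For each row $r$, introduce modes $r^+,r^-,r^0$ with levels $1,-1,0$. Add three *separators* $o,o^0,o^+$ with levels $0,0,1$. A *cell* $\{i\}$ or $\{i,j\}$ is a grid interval on which $\alpha$ is uniform on the listed modes. The grid consists of three parts.

1. For each column $j$ in order: a cell $\{o\}$, followed by *block* $j$, which consists of $A_{rj}$ cells $\{r^+,r^-\}$ for each $r$.
2. A cell $\{o^0\}$, then $2\theta$ cells $\{r^+,r^0\}$ for each $r$, then a cell $\{o^0\}$.
3. A cell $\{o^+\}$, then $4\theta$ cells $\{r^+,r^0\}$ for each $r$, then a cell $\{o^+\}$.

For a sign vector $\sigma$, let $\omega^\sigma$ be the admissible control that uses the modes of level $\sigma_j$ in block $j$, the modes $r^0$ in part 2 and the modes $r^+$ in part 3. We claim that these are exactly the cheapest admissible controls.

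For (TV), each block lies between two forced modes of level $0$. It therefore costs at least $2$, with equality exactly when its level is constant. The step from $o^0$ to $o^+$ costs $1$. Parts 2 and 3 cost nothing exactly when their levels are constant. This proves the claim for (TV).

For (01), put $h(i,j)=1$ exactly when $i\ne o$, the mode $j$ is not a separator, and $\operatorname{lev}(i)\ne\operatorname{lev}(j)$. Then the controls $\omega^\sigma$ are exactly the admissible controls of cost zero.

Next we compute the deviation of $\omega^\sigma$. After block $k$, the accumulated deviation of $r^+$ is $\frac12\sum_{j\le k}A_{rj}\sigma_j$, and that of $r^-$ is its negative. Both are monotone within a block. In part 2 the deviation of $r^+$ falls by $\theta$, and that of $r^0$ rises from $0$ to $\theta$. In part 3 the former rises by $2\theta$, and the latter falls to $-\theta$. The separators have no deviation. Hence

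$$
d(\omega^\sigma,\alpha)=\max\Big\{\tfrac12\max_k\Big\|\sum_{j\le k}\sigma_jA_j\Big\|_\infty,\ \theta+\tfrac12\|A\sigma\|_\infty\Big\}. \tag{6.1}
$$

Accept if the algorithm returns some $\omega^\sigma$ with deviation at most $(1+\rho)\theta$. By (6.1), this is impossible when $A$ is $\rho$-unbalanced. If $A$ is balanced, then by (6.1) $\mathrm{OPT}(\theta)$ is the least cost of any admissible control. In both settings $\beta\,\mathrm{OPT}(\theta)=\mathrm{OPT}(\theta)$, so every successful run is accepted. ∎

**Lemma 6.3.** *From a 3-CNF formula with $m$ clauses one can construct in polynomial time a nonnegative integer matrix $B$ with $6m$ rows, $O(m)$ columns and row sums at most $4$, such that the following holds. If $\mathrm{uns}=0$, then $B\sigma=0$ for some sign vector $\sigma$. For every sign vector $\sigma$, at least $\mathrm{uns}$ entries of $B\sigma$ are nonzero.*

*Proof.* We use the standard reduction to one-in-three satisfiability; compare [19]. Take one column for each variable and one reference column $\tau$. Read a variable $x$ as true if $\sigma_x=\sigma_\tau$. Then $\sigma_x+\sigma_{x'}+\sigma_{x''}+\sigma_\tau=0$ says that exactly one of $x,x',x''$ is true, and $\sigma_x+\sigma_{x'}=0$ says that $x'$ is the negation of $x$.

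For a clause $z_1\vee z_2\vee z_3$, introduce new variables $u_1,\dots,u_4$ and require exactly one true entry in each of the triples

$$
(\neg z_1,u_1,u_2),\qquad(u_2,z_2,u_3),\qquad(u_3,u_4,\neg z_3).
$$

If all $z_i$ are false, the outer triples force $u_2$ and $u_3$ to be false, and the middle triple fails. If $z_2$ is true, take $u_2,u_3$ false, $u_1=z_1$ and $u_4=z_3$. If $z_2$ is false and $z_1$ is true, take $u_2$ true, $u_1,u_3$ false and $u_4=z_3$. The remaining case is symmetric.

Each negated variable in these triples gets a new column and a negation row. This gives at most six rows per clause, which we pad with zero rows. A satisfying assignment extends to a solution of all rows. Every violated clause forces one of its own rows to be nonzero. ∎

*Proof of Theorem 6.1.* Let $B$ be given by Lemma 6.3. We use two constructions.

*Amplification.* Let $n$ be a power of two, and let $W\in\{\pm1\}^{n\times n}$ be a Hadamard matrix. Let $W'\in\{0,1\}^{2n\times n}$ consist of the entrywise positive part of $W$ on top of its negative part. For $x\in\mathbb R^n$ we have $\|Wx\|_2=\sqrt n\|x\|_2$, and therefore

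$$
\|W'x\|_\infty\ge\tfrac12\|Wx\|_\infty\ge\tfrac12\|x\|_2. \tag{6.2}
$$

Set $\theta=1$ and $A=W'\otimes B$. A sign vector for $A$ is a sequence $\sigma=(\sigma^1,\dots,\sigma^n)$ of sign vectors for $B$, in this column order, and

$$
(A\sigma)_{(i,r)}=\sum_{k=1}^nW'_{ik}(B\sigma^k)_r.
$$

The instance of Lemma 6.2 has $M=36nm+3\le39nm$ modes and size polynomial in $n$ and $m$.

If $\mathrm{uns}=0$, let every $\sigma^k$ be the same solution of $B\sigma^k=0$. Completed copies contribute zero to a prefix sum. In each row, the current copy contributes a partial sum of at most four terms $\pm1$ whose total is zero. Its absolute value is at most $2$, so $A$ is balanced.

For arbitrary $\sigma$ we have $\sum_r\sum_k(B\sigma^k)_r^2\ge n\cdot\mathrm{uns}$. Some row $r$ carries at least a fraction $1/(6m)$ of this sum. By (6.2), $\|A\sigma\|_\infty\ge\frac12\sqrt{n\cdot\mathrm{uns}/(6m)}$. Thus $A$ is $\rho$-unbalanced whenever

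$$
n\cdot\mathrm{uns}>96\,m\rho^2. \tag{6.3}
$$

*Compression.* Let $g\ge1$ and $\theta\ge5^g$ be integers. Split the rows of $B$ into groups of $g$, padding the last group with zero rows. Replace each group $B^{(0)},\dots,B^{(g-1)}$ by the single row $\sum_i5^iB^{(i)}$, and call the result $A$.

The entries of $B\sigma$ lie in $[-4,4]$. Considering the first nonzero entry of a group modulo $5$ shows that $A\sigma=0$ if and only if $B\sigma=0$. The row sums of $A$ are less than $5^g\le\theta$. So $A$ is balanced if $\mathrm{uns}=0$. If $\mathrm{uns}\ge1$ and $2\rho\theta<1$, then $A$ is $\rho$-unbalanced. The instance has $M\le18m/g+6$ modes and size polynomial in $m$ and $\theta$.

*Proof of a).* Use amplification with the least power of two $n$ such that $n^{2\xi}>96\cdot39\,m^2$. This $n$ is polynomial in $m$. For $\rho=M^{1/2-\xi}$ we have $\rho^2\le39\,m\,n^{1-2\xi}$, so (6.3) holds whenever $\mathrm{uns}\ge1$. By Lemma 6.2, a polynomial-time algorithm would place 3-SAT in $\mathcal{RP}$.

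*Proof of b).* If $\rho\ge1/10$, use amplification with the least power of two $n>96\rho^2/\eta_0$. Then $n\le192\rho^2/\eta_0$, and (6.3) holds whenever $\mathrm{uns}\ge\eta_0m$. Moreover,

$$
(1+\rho^{-2})^{c_1M}\le\exp(c_1M/\rho^2)\le\exp(7488\,c_1m/\eta_0).
$$

If $\rho<1/10$, use compression with the largest $g$ such that $2\cdot5^g\rho<1$, and with $\theta=5^g$. Then $1+\rho^{-2}\le1+100\cdot25^g\le2^{12g}$, and so

$$
(1+\rho^{-2})^{c_1M}\le2^{216c_1m+72c_1g}.
$$

For fixed $\rho$, the numbers $n$, $g$ and $\theta$ are constants. Repeating the test of Lemma 6.2 twice gives a bounded-error algorithm. In both cases a sufficiently small $c_1$, depending only on $c_0$ and $\eta_0$, contradicts Gap-ETH.

*Proof of c).* Use compression with $\rho=0$ and $g=\lfloor\log_5\theta\rfloor$. Then $\theta\le2^{5g}$ and $\theta^{c_1M}\le2^{90c_1m+30c_1g}$. This contradicts ETH for $c_1<c_0/90$. ∎

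## 7. Conclusion

For switching costs and constraints given by an explicit layered graph, cost within $1+\varepsilon$ of the optimum can be reached on any grid in randomized polynomial time, if the deviation may grow by the factor $M^{1/2+\xi}$. The exponent $1/2$ is optimal unless $\mathcal{NP}=\mathcal{RP}$. For a fixed factor $1+\rho$, the upper bound and the lower bound under randomized Gap-ETH differ by $O(\log(2+\rho))$ in the exponent.

We do not know whether this logarithm can be removed, or whether the factor $O(\sqrt M)$ itself is attainable in polynomial time. The lower bounds do not cover the special case in which all switches cost the same. The constants in our runtime exponents are large, and we make no claim about practical speed.

## References

[1] Y. Abbasi-Yadkori, P. L. Bartlett, and A. Malek, *Linear programming for large-scale Markov decision problems*, ICML 2014, arXiv:1402.6763.

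[2] E. Bamas, S. Li, and L. Rohwedder, *Randomized rounding over dynamic programs*, arXiv:2511.03490, 2025.

[3] F. Bestehorn, C. Hansknecht, C. Kirches, and P. Manns, *Mixed-integer optimal control problems with switching costs: a shortest path approach*, Math. Program., 188 (2021), pp. 621–652.

[4] F. Bestehorn and C. Kirches, *Matching algorithms and complexity results for constrained mixed-integer optimal control with switching costs*, Preprint SPP1962-164, 2021.

[5] M. Charikar, A. Newman, and A. Nikolov, *Tight hardness results for minimizing discrepancy*, SODA 2011.

[6] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC TR16-128, 2016.

[7] E. Grigorescu, N. Kumar, and Y.-S. Lin, *Directed buy-at-bulk spanners*, arXiv:2404.05172, 2024.

[8] S. Guo, E. X. Fang, and J. Lu, *Vector balancing via directional total variation*, arXiv:2609.11189, 2026.

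[9] R. Hassin, *Approximation schemes for the restricted shortest path problem*, Math. Oper. Res., 17 (1992), pp. 36–42.

[10] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[11] S. R. Karingula and S. Lovett, *An elementary proof of the Komlós conjecture*, arXiv:2609.20979, 2026.

[12] C. Kirches, F. Lenders, and P. Manns, *Approximation properties and tight bounds for constrained mixed-integer optimal control*, SIAM J. Control Optim., 58 (2020), pp. 1371–1402.

[13] S. Liu and V. Reis, *Weighted chairman assignment and flow-time scheduling*, arXiv:2511.18546, 2025.

[14] P. Manns, C. Kirches, and F. Lenders, *Approximation properties of sum-up rounding in the presence of vanishing constraints*, Math. Comp., 90 (2021), pp. 1263–1296.

[15] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, ICALP 2017.

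[16] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[17] S. Sager, M. Jung, and C. Kirches, *Combinatorial integral approximation*, Math. Methods Oper. Res., 73 (2011), pp. 363–380.

[18] S. Sager and C. Zeile, *On mixed-integer optimal control with constrained total variation of the integer control*, Comput. Optim. Appl., 78 (2021), pp. 575–623.

[19] T. J. Schaefer, *The complexity of satisfiability problems*, STOC 1978.

[20] G. Smirnov and R. Vershynin, *Discrepancy and Fisher information*, arXiv:2605.13107, 2026.

[21] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Soviet Math. Dokl., 4 (1963), pp. 240–243.

[22] G. W. Wasilkowski and H. Woźniakowski, *Weighted tensor product algorithms for linear multivariate problems*, J. Complexity, 15 (1999), pp. 402–447.

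[23] C. Zeile, N. Robuschi, and S. Sager, *Mixed-integer optimal control under minimum dwell time constraints*, Math. Program., 188 (2021), pp. 653–694.
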